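\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{lm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\tq}{\widetilde{q}}
\newcommand{\tr}{\widetilde{r}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\hr}{\hat{r}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A Short Proof and a Correction of the Robust Chinese Remainder Theorem for Multiple Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust Chinese Remainder Theorem (CRT) of Xiao, Huang, Ye and Xiao estimates $N$ nonnegative integers from unordered residues modulo $\Gamma M_1,\dots,\Gamma M_L$, where the $M_l$ are pairwise coprime and each residue has an error of at most $\delta<\Gamma/(4N)$. In this paper, we give a short, self-contained proof of its reduction to an error-free problem and of the recovery of the folding numbers, under the original lower bounds on the moduli. The proof needs no case analysis, extremal argument or lattice reduction. The last step, which matches residues with folding numbers, was originally used without proof. We prove it, with final error at most $\delta$, under any one of three conditions: the folding numbers have distinct residues for some modulus; $\prod_l M_l>d^{N-1}$, where $d$ is their spread; or the original bound for repeated residues holds. An example shows that the original symmetric-polynomial bound alone cannot guarantee error $\delta$. For residues given with multiplicities, that bound does guarantee error $2N\delta$.
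\end{abstract}

\section{Introduction}

The Chinese Remainder Theorem (CRT) determines an integer from its residues. When a waveform is sampled below the Nyquist rate, its frequencies are seen only modulo the sampling rate, so CRT is a natural tool for estimating them \cite{survey}. The residues of different frequencies arrive without labels, however, and noise perturbs them. Work on these two obstacles falls into three groups.

i) \textbf{Generalized CRT (GCRT) for multiple integers}. Here the residues are exact but unordered \cite{xia}. Liao and Xia \cite{liao} gave a dynamic range that allows repeated residues. Xiao, Cremers and Garg \cite{symmetric} obtained polynomial running time by applying CRT to symmetric polynomials of the residues.

ii) \textbf{Robust CRT (RCRT) for a single integer}. If the moduli are pairwise coprime numbers multiplied by a common factor $\Gamma$, errors below $\Gamma/4$ can be tolerated. Wang and Xia \cite{closed} gave a closed-form reconstruction, and Xu \cite{xu} gave one that inspects and shifts the residues modulo $\Gamma$.

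iii) \textbf{Generalized robust CRT (GRCRT) for multiple integers}. Two integers were treated in \cite{two}. For $N$ integers and errors below $\Gamma/(4N)$, the main result of Xiao, Huang, Ye and Xiao \cite[Section VI]{source} reduces the problem to GCRT and solves the latter with symmetric polynomials centered at the mean. Their reduction is verified through two cases, three subcases and a separate treatment of ``crossing'' residues. Their coefficient bound uses Muirhead's inequality and a sequence of extremal adjustments, and their running time uses lattice-based factorization. Later, \cite{ambiguity} restated the reduction as cutting a circle, referring to \cite{source} for the underlying results. In \cite{statistical}, cutting is shown to preserve the order of the errors, for use in statistical clustering. A reconstruction by testing clusterings for consistency appears in \cite{foundation}. We know of no earlier proof of the whole result that is shorter than the one in \cite{source}.

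We keep the two-stage plan of \cite{source}, together with its ideas of using a gap modulo $\Gamma$ and of centering at the mean. Our contributions are the following.
\begin{itemize}
\item We prove the reduction from one observation: a shifted floor function is constant on every error interval. This replaces all the cases, and it also removes the exception for small integers in \cite[Remark 6]{source}.
\item We prove the GCRT step under the same bound on the moduli. Each coefficient of a polynomial is fixed by the size of one derivative at the mean of the roots, and the roots are then found by bisection. The size estimate needs only Rolle's theorem and the arithmetic--geometric mean (AM--GM) inequality. This way of estimating is known \cite{tao}, \cite{han}.
\item We prove the matching step under any one of the three conditions in Theorem~\ref{main}. Some condition is necessary: we exhibit two inputs that satisfy the symmetric-polynomial bound of \cite{source}, produce the same data, and cannot both be estimated within the error bound.
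\end{itemize}

Section II fixes the model and lists the assertions to be proved. Section III contains the whole proof. Section IV, which the proof does not use, gives the counterexample and a weaker error bound that needs no matching. Section V concludes.

\section{Background}

\noindent Let $X_1,\dots,X_N$ be nonnegative integers, with $N$ known. Sampling $\sum_i A_ie^{2\pi jX_it}$ at rate $m$ produces spectral peaks at the residues $\langle X_i\rangle_m\in[0,m)$. We use the rates $m_l=\Gamma M_l$, where $\Gamma$ is a positive integer and $M_1<\dots<M_L$ are pairwise coprime positive integers. For each $l$ we receive the unordered list $R_l$ of
\begin{equation}\label{model}
\tr_{il}=\langle X_i+\Delta_{il}\rangle_{m_l},\qquad i=1,\dots,N.
\end{equation}
Throughout, the errors $\Delta_{il}$ are integers with
\begin{equation}\label{noise}
|\Delta_{il}|\le\delta<\frac{\Gamma}{4N}.
\end{equation}
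The remaining notation is collected in Table~\ref{notation}.

\begin{table}[t]
\caption{List of Notations}\label{notation}
\centering
\begin{tabular}{ll}
\hline
Notation & Meaning\\
\hline
$M$ & $M_1M_2\cdots M_L$\\
$M'$ & $M_1M_2\cdots M_{\lceil L/N\rceil}$\\
$B$ & Bandwidth $\max_iX_i-\min_iX_i$\\
$q_i$ & $\lfloor X_i/\Gamma\rfloor$\\
$\tq_i$ & Folding number of $X_i$, defined in (\ref{defs})\\
$d$ & Spread $\max_i\tq_i-\min_i\tq_i$\\
$[x]$ & $\lfloor x+1/2\rfloor$\\
\hline
\end{tabular}
\end{table}

We consider two alternative hypotheses.

\textbf{(H1)} The lists $R_l$ are given with multiplicities, and
\[
M>\Big\lfloor\frac{\sum_iX_i}{\Gamma}\Big\rfloor+N,\qquad
M>2\binom Nk\Big(\frac{B+\Gamma}{2\Gamma}\Big)^k
\]
for $2\le k\le N$.

\textbf{(H2)} The lists $R_l$ may be given only as sets, and
\[
M'>\max_iq_i+1.
\]

The bound in (H2) is \cite[(82)]{source}. The bounds in (H1) follow from \cite[(81)]{source}, which has the larger quantities $\lfloor(\sum_iX_i+\delta)/\Gamma\rfloor+2N$ and $(B+2\delta+\Gamma)/(2\Gamma)$ in the corresponding places.

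The GRCRT of \cite{source} has three parts.
\begin{enumerate}
\item \emph{Reduction} (Lemma 4 and Theorem 8 there). The data yield exact unordered residues modulo $M_l$ of integers $\tq_i$ with $|\tq_i-q_i|\le1$. They also yield remainders $\hr_{il}$ with $|\Gamma\tq_i+\hr_{il}-X_i|=|\Delta_{il}|$. Hence
\begin{equation}\label{average}
\Big[\Gamma\tq_i+\frac1L\sum_{l=1}^L\hr_{il}\Big]
\end{equation}
is within $\delta$ of $X_i$.
\item \emph{Recovery} (Theorem 9, Algorithm 2, (81) and (82) there). The $\tq_i$ can be found under either bound, and in polynomial time under the first.
\item \emph{Matching} (used there without proof). Once the $\tq_i$ are known, the remainders can be attached to them.
\end{enumerate}
We prove the first two parts in full. The third is true under (H2), but under (H1) it requires a further condition.

\section{Robust CRT for Multiple Integers}

\subsection{Reduction to GCRT}

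\begin{df}
A \emph{cut} is a real number outside
\[
U=\bigcup_{i,l}\big(\tr_{il}+[-\delta,\delta]+\Gamma\Z\big).
\]
For a cut $c$, put
\begin{equation}\label{defs}
\begin{gathered}
\tq_i=\Big\lfloor\frac{X_i-c}{\Gamma}\Big\rfloor,\qquad
\tq_{il}=\Big\lfloor\frac{\tr_{il}-c}{\Gamma}\Big\rfloor,\\
\hr_{il}=\tr_{il}-\Gamma\tq_{il}.
\end{gathered}
\end{equation}
\end{df}

The pair $(\tq_{il},\hr_{il})$ is computed from an entry of $R_l$ without knowing its label $i$.

\begin{thm}\label{reduction}
There is a cut in $(-\Gamma,0]$. For every cut and all $i,l$,
\begin{equation}\label{identity}
\tq_{il}\equiv\tq_i \pmod{M_l},\qquad
\Gamma\tq_i+\hr_{il}=X_i+\Delta_{il}.
\end{equation}
\end{thm}

\begin{proof}
The set $U$ has period $\Gamma$ and lies in $\bigcup_i(X_i+[-2\delta,2\delta]+\Gamma\Z)$. It therefore covers length at most $4N\delta<\Gamma$ in each period, so $(-\Gamma,0]$ contains a cut.

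Let $c$ be any cut, and write $Y=X_i+\Delta_{il}=\tr_{il}+n\Gamma M_l$ with $n\in\Z$. The function $x\mapsto\lfloor(x-c)/\Gamma\rfloor$ has no jump in $U$. Thus it is constant on $[Y-\delta,Y+\delta]$, which lies in $U$ and contains $X_i$. Comparing its values at $X_i$ and $Y$ gives $\tq_i=\tq_{il}+nM_l$, and both assertions follow.
\end{proof}

By (\ref{identity}), the number (\ref{average}) is the rounded mean of the integers $X_i+\Delta_{il}$. It lies between the least and the greatest of them, and so within $\delta$ of $X_i$.

\begin{rmk}
Theorem~\ref{reduction} contains Lemma 4 and Theorem 8 of \cite{source}. On the circle $\mathbb{R}/\Gamma\Z$, a cut lies in a gap longer than $2\delta$ between consecutive received residues. Conversely, let $(\gamma,\gamma')$ be any such gap, with $0\le\gamma<\Gamma$ and $\gamma<\gamma'\le\gamma+\Gamma$. Then $c=(\gamma+\gamma')/2-\Gamma$ is a cut. The remainder defined by cases in \cite[(61)--(63)]{source} is the representative of $\tr_{il}$ modulo $\Gamma$ in $(c,c+\Gamma)$, which is our $\hr_{il}$. Finally, $|c|<\Gamma$ gives $|\tq_i-q_i|\le1$.
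\end{rmk}

From now on we take $c\in(-\Gamma,0]$. The midpoint of a longest gap, translated into this interval, will do. Then $\tq_i\in\{q_i,q_i+1\}$, so $\tq_i\ge0$ and
\begin{equation}\label{sizes}
\sum_i\tq_i\le\Big\lfloor\frac{\sum_iX_i}{\Gamma}\Big\rfloor+N,\qquad
d<\frac{B+\Gamma}{\Gamma}.
\end{equation}

\subsection{Solving the GCRT}

\begin{lm}\label{derivative}
Let $P$ be a monic polynomial of degree $N$ whose roots are real, have mean $\mu$, and lie in an interval of length $d$. Then, for $1\le k\le N$,
\[
\frac{|P^{(N-k)}(\mu)|}{(N-k)!}\le\binom Nk\Big(\frac d2\Big)^k.
\]
\end{lm}

\begin{proof}
Differentiation keeps the roots real and in the interval, by Rolle's theorem. It also preserves their mean, as the two leading coefficients show. Hence
\[
\frac{P^{(N-k)}(x)}{(N-k)!}=\binom Nk\prod_{j=1}^k(x-y_j),
\]
where the $y_j$ lie in the interval and have mean $\mu$. Let $t$ be the midpoint of the interval. By AM--GM, and because the mean minimizes the sum of squared distances,
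\[
\prod_j|y_j-\mu|^{2/k}\le\frac1k\sum_j(y_j-\mu)^2\le\frac1k\sum_j(y_j-t)^2.
\]
The right side is at most $(d/2)^2$.
\end{proof}

\begin{rmk}
For $\mu=0$, the left side in Lemma~\ref{derivative} is the absolute value of the $k$th elementary symmetric polynomial of the roots, so the lemma is Theorem 9 of \cite{source}. Differentiating and then applying AM--GM is a known device; see \cite{tao} and \cite[Section 1.1]{han}, where stronger estimates are obtained.
\end{rmk}

\begin{thm}\label{gcrt}
Let $\tq_1,\dots,\tq_N$ be nonnegative integers with spread $d$. Suppose that $M>\sum_i\tq_i$ and $M>2\binom Nk(d/2)^k$ for $2\le k\le N$. Then their multiset can be computed from their residue multisets modulo $M_1,\dots,M_L$, in deterministic time polynomial in $N$ and $\log M$.
\end{thm}

\begin{proof}
Let $P(x)=\prod_i(x-\tq_i)=\sum_{k=0}^Na_kx^{N-k}$. The $l$th multiset gives $P$ modulo $M_l$, so CRT gives every $a_k$ modulo $M$. Since $0\le-a_1<M$, we know $a_1$ and the mean $\mu=-a_1/N$ exactly. For $k=2,\dots,N$ in turn, Lemma~\ref{derivative} says that
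\begin{equation}\label{lift}
\Big|a_k+\sum_{j=0}^{k-1}\binom{N-j}{k-j}a_j\mu^{k-j}\Big|<\frac M2.
\end{equation}
The sum is already known, so (\ref{lift}) singles out $a_k$ in its class modulo $M$. This determines $P$.

A number $t$ exceeds all roots of $P$ if and only if all coefficients of $P(x+t)=\prod_i(x+t-\tq_i)$ are positive (Newton's classical test). One direction follows by expanding the product. The other holds because a polynomial with positive coefficients has no root $x\ge0$. Bisection over the integers $t\in[0,M]$ therefore finds the largest root. Divide out its linear factor and repeat. This takes $O(N\log M)$ tests, and all numbers used are rationals with $O(N\log(NM))$ bits.
\end{proof}

Only integers are reduced modulo $M$, so a fractional mean needs no special treatment.

\subsection{Reconstruction}

\begin{df}
The modulus $M_l$ \emph{separates} an integer $x$ if it divides none of the nonzero differences $x-\tq_j$, $1\le j\le N$.
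\end{df}

\begin{thm}[GRCRT]\label{main}
Assume (\ref{model}) and (\ref{noise}). Under (H1), the multiset of the $\tq_i$ can be computed in deterministic polynomial time. Under (H2), their set can be computed.

Moreover, estimates $\tX_1,\dots,\tX_N$ with $|\tX_i-X_i|\le\delta$ can be computed under each of the following conditions:
\begin{enumerate}
\item[(a)] (H1) holds and, for at least one $l$, the numbers $\tq_{1l},\dots,\tq_{Nl}$ are distinct modulo $M_l$;
\item[(b)] (H1) holds and $M>d^{N-1}$;
\item[(c)] (H2) holds.
\end{enumerate}
The estimates are obtained as a multiset in polynomial time in (a) and (b), and as a set in (c).
\end{thm}

\begin{proof}
Theorem~\ref{reduction} supplies the unordered residues of the $\tq_i$. Under (H1), Theorem~\ref{gcrt} applies by (\ref{sizes}).

Under (H2) we use the usual pigeonhole argument for GCRT (cf.\ \cite{xia}, \cite{liao}). All $\tq_j$ lie in $[0,M')$. For an integer $x$ in this range, a nonzero difference $x-\tq_j$ is divisible by at most $\lceil L/N\rceil-1<L/N$ of the $M_l$. Hence some $M_l$ separates $x$. It follows that $x$ is one of the $\tq_j$ exactly when, for every $l$, it is congruent modulo $M_l$ to some $\tq_{jl}$. Testing each $x$ gives the set.

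Now let $q$ be a recovered folding number, and suppose that $M_l$ separates it; this can be checked. By (\ref{identity}), the entries of $R_l$ with $\tq_{il}\equiv q\pmod{M_l}$ are exactly those with $\tq_i=q$. For each of them, output
\begin{equation}\label{output}
\tX_i=\Gamma q+\hr_{il}=X_i+\Delta_{il}.
\end{equation}
It remains to see that each $q$ has a separating modulus. This is immediate in (a), and it was just shown in (c). In (b), if there were none, then $M$ would divide the product of the nonzero differences $q-\tq_j$, whose absolute value is at most $d^{N-1}$.
\end{proof}

Algorithm~\ref{alg} summarizes the polynomial-time procedure.

\begin{algorithm}[h]
\caption{GRCRT under (a) or (b)}\label{alg}
\textbf{Input} The multisets $R_1,\dots,R_L$.\\
Step-1. Choose a cut $c\in(-\Gamma,0]$ and compute all $(\tq_{il},\hr_{il})$.\\
Step-2. Compute $P$ modulo $M$, then $\mu$, then $P$ by (\ref{lift}).\\
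Step-3. Find the roots of $P$ by bisection.\\
Step-4. For each distinct root, choose a separating modulus and apply (\ref{output}).\\
\textbf{Output} $\tX_1,\dots,\tX_N$.
\end{algorithm}

\begin{rmk}
If the distinctness in (a) holds for every $l$, all remainders are matched and the average (\ref{average}) itself can be formed. Condition (b) follows from (H1) whenever $B/\Gamma+1\ge2^{N-1}$, by the bound for $k=N$. It also follows whenever $N\le4$: use $k=N-1$ for $N=3,4$, and the first bound in (H1) for $N\le2$.
\end{rmk}

\section{Further Analysis of the Matching Step}

\noindent Recovering the folding numbers is taken in \cite{source} and \cite{ambiguity} to settle the matching. The following example shows that, under \cite[(81)]{source} alone, no algorithm can guarantee error $\delta$. This is so even if all $NL$ received residues are distinct modulo $\Gamma$, which is the assumption $\kappa=NL$ of \cite{source}.

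\textbf{Example}. Let $N=9$, $\Gamma=4000$ and $\delta=100<\Gamma/36$, and let
\[
(M_1,\dots,M_8)=(29,31,35,37,38,39,41,43).
\]
Put $X_i=\Gamma M_i+150$ for $i\le8$, and consider the two inputs with $X_9=0$ and $X_9=300$.

For both inputs, $\lfloor(\sum_iX_i+\delta)/\Gamma\rfloor+2N=311$ and $(B+2\delta+\Gamma)/(2\Gamma)<22.1$. Since $\binom9k\le9^{9-k}$,
\[
2\binom9k22.1^k\le2\cdot22.1^9<2.6\cdot10^{12}.
\]
As $M=3{,}041{,}795{,}241{,}030$, both inputs satisfy \cite[(81)]{source}.

Modulo $m_l$, the residues of $X_l$ and $X_9$ are $\{0,150\}$ for the first input and $\{150,300\}$ for the second. Errors of at most $100$ turn either pair into $\{50+l,250-l\}$. Give the other $56$ residues the errors $-28,-27,\dots,27$, in the same way for both inputs. The two inputs then produce identical lists, whose $72$ entries are distinct modulo $\Gamma$.

An output valid for both inputs must have an entry within $100$ of each of $0,300,X_1,\dots,X_8$. These ten numbers are pairwise more than $200$ apart, so nine estimates cannot suffice.

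\medskip
An error proportional to $\delta$ can still be guaranteed, by varying the cut.

\begin{cor}\label{weak}
Assume (\ref{model}), (\ref{noise}) and (H1), with $\delta$ known. Then estimates with $|\tX_i-X_i|\le2N\delta$ can be computed in deterministic polynomial time.
\end{cor}

\begin{proof}
Number the integers so that $X_1\le\dots\le X_N$. The complement of $U$ has at most $NL$ components modulo $\Gamma$. Choose one cut $c\in(-\Gamma,0]$ from each, and recover its folding numbers by Theorem~\ref{main}. The floor function is monotone, so the $i$th smallest of them is $\lfloor(X_i-c)/\Gamma\rfloor$. We thus know on which side of every point of $c+\Gamma\Z$ the number $X_i$ lies. Together, the chosen cuts identify the component of $U$ that contains $X_i$. By the proof of Theorem~\ref{reduction}, this component has length at most $4N\delta$. Output its midpoint.
\end{proof}

\section{Conclusion}

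\noindent For errors $\delta<\Gamma/(4N)$, the reduction and recovery parts of the GRCRT of \cite{source} follow, under the original bounds on the moduli, from a floor identity, one derivative estimate and a pigeonhole count. The error bound $\delta$ then holds whenever each folding number has a separating modulus, and in particular under each condition of Theorem~\ref{main}. The symmetric-polynomial bound by itself guarantees error $2N\delta$, but in general not $\delta$.

\end{document}
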